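# Local Exactness of Robust Matrix Factorization with Random Factors on Every Highly Connected Mask

Claude

*Autonomous unpublished manuscript*

**Abstract**—In computer vision, $L_1$-norm matrix factorization is applied to data whose missing entries follow highly structured patterns. We ask on which patterns the true matrix is a local minimizer of the unweighted $L_1$ objective, and show that high connectivity is enough. Suppose that the rows of the two true factors are independent and bounded, with well-conditioned second moments. They need not be centered or identically distributed. Let each observed entry be corrupted independently with a fixed probability below $1/2$, with arbitrary values. If the vertex connectivity of the mask exceeds a polynomial in the rank, the conditioning of the rows and the logarithm of the matrix size, then with high probability the true matrix is a sharp local minimizer. Majorization Minimization then recovers it exactly from an inverse polynomial neighborhood, and does so quadratically in the unregularized case. The key step extends Karger's cut sampling theorem from rank one to higher rank. The results are local, and the exponents are not optimized.

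**Index Terms**—Matrix factorization, missing data, outliers, vertex connectivity, majorization minimization

## 1 INTRODUCTION

Structure from Motion (SfM) [1] and many other vision problems ask for a low rank matrix given incomplete and partly wrong measurements. Following Ke and Kanade [2], the standard robust model is

$$\min_{U,V}\ f(UV^T),\qquad f(X)=\|W\odot(M-X)\|_1, \tag{1}$$

where $M\in\mathbb R^{m\times n}$ is the data, $W$ is the 0-1 mask of observed entries, and $U,V$ have $r$ columns. Lin, Xu and Zha [3] solve a regularized form of (1) by Majorization Minimization. They prove that the limit points of their algorithm, RMF-MM, are stationary.

Stationarity does not tell us whether the true matrix is found. The experiments in [3] suggest that it often is, even on the band diagonal masks produced by feature tracking. Standard recovery theory does not apply there, because it needs a mask that is complete, uniformly random or a strong expander. A band is none of these. Distant rows interact only through long chains of entries, and one might fear that such a chain acts as a lever that lets a few outliers move the whole solution.

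In this paper, we show that this does not happen on any highly connected mask, provided that the factors contain some randomness. Let $N=m+n$, let $\rho<1/2$ bound the outlier rate, and put $\gamma=1-2\rho$. A parameter $R$, defined in Section 3, measures the conditioning of the rows. It is $O(r+\log N)$ for Gaussian factors. Our condition on the mask is that its bipartite graph have vertex connectivity

$$\kappa\ \ge\ C R^{8}\gamma^{-4}\log^{19}N. \tag{2}$$

Our contributions are as follows.

- (a) We prove a sampling theorem. With high probability, a random subset of the observed entries carries its expected share of the $L_1$-norm of *every* tangent direction at the true matrix $L$ (Theorem 1).
- (b) We deduce that, under (2) and with high probability, $f(X)-f(L)\ge\gamma\|X-L\|_\infty$ for all $X$ of rank at most $r$ within entrywise distance $\gamma/(8RN^2)$ of $L$ (Theorem 2). No assumption is made on degree regularity, spectral gap, outlier values or the condition number of $L$.
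- (c) We show that RMF-MM, with small or zero regularization and a balanced start within distance $N^{-6}$, converges to $L$ itself (Theorem 3). We also show that the randomness of the factors, the bound $\rho<1/2$, and connectivity growing with $r$ and $\log N$ are all needed.

## 2 RELATED WORK

For the factorized $L_1$ model, the closest result is due to Gong, Lai and Ma [4]. They treat a fully observed incoherent matrix with corruption probability $O(1/\log(mn))$, and prove that the true factorizations are sharp local minimizers when the rank is specified exactly. They leave missing data as an open extension. Our theorem covers all highly connected masks and all rates below $1/2$. It does not contain theirs, since we need random factors and a smaller rank. Ma and Fattahi [5] study local optimality of the truth under random measurements. Guarantees on general graphs are known in rank one, for nonnegative factors [6] and for a filtering algorithm [7].

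Convex methods tolerate random outliers under uniform sampling [8]. Nuclear norm guarantees for deterministic masks require strong spectral connectivity and comparable degrees [9], [10], which excludes narrow bands.

Rigidity theory treats arbitrary masks [11]. Garamvölgyi, Jackson, Jordán and Villányi [12] proved that a generic rank-$r$ matrix is determined by its entries on any $Cr^3$-connected mask. That is an algebraic statement about clean data. Optimality in the $L_1$-norm depends on the sizes of the entries of tangent vectors, and it can fail for generic factors (Section 7).

In rank one with $\pm1$ factors, Theorem 1 reduces to Karger's theorem that random sampling preserves all cuts of a graph with edge connectivity $C\log N$ [13]. In that case every tangent vector is a combination of cuts without cancellation, and cuts can be counted. We know no such decomposition in higher rank, and our proof takes another route.

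Several ingredients of the proof are borrowed. Lemma 1 uses the layering argument of Censor-Hillel, Ghaffari and Kuhn [14], and Lemma 2 uses the girth argument for greedy spanners [15]. Correcting errors with fresh randomness is the idea of Gross's golfing scheme [16]. The duality between lengths and congestion is familiar from oblivious routing [17]. The use of contraction in $L_1$ sampling goes back to Talagrand [18]. Quadratic convergence of Gauss–Newton type methods at sharp minima is classical [19].

## 3 PROBLEM FORMULATION

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms of a matrix and $\|\cdot\|$ for the Euclidean or spectral norm. The letter $C$ denotes large absolute constants, which may change from line to line.

### 3.1 Data Model

The mask defines a bipartite graph $\mathcal G$. Its $N$ vertices are the rows and columns, and its edge set $\Omega$ consists of the observed positions. The letters $i$ and $j$ always denote a row and a column, respectively.

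**(A1)** The true matrix is $L=U_*\Sigma V_*^T$. The rows $u_i,v_j\in\mathbb R^r$ of $U_*,V_*$ are independent, and

$$\|u_i\|,\ \|v_j\|\le1,\qquad \mathbb E\,u_iu_i^T\succeq I/R,\qquad \mathbb E\,v_jv_j^T\succeq I/R .$$

The matrix $\Sigma$ is any invertible $r\times r$ matrix, scaled so that $\sigma_r(\Sigma)\ge1$.

**(A2)** The mask is fixed, and $\mathcal G$ is $\kappa$-connected. That is, it stays connected after any $\kappa-1$ vertices are deleted.

**(A3)** Each observed entry is corrupted with probability at most $\rho<1/2$, independently of the other entries and of the factors. Clean entries of $M$ equal those of $L$. Corrupted entries are arbitrary and may depend on everything else.

Note that $r\le R$ and $\kappa\le\min(m,n)$.

Assumption (A1) includes a smoothed model. Take any rows of norm at most one, even rows chosen with knowledge of the mask, and add independent $\mathcal N(0,\sigma^2I)$ perturbations with $\sigma\le1$. After truncating the perturbations, at a cost of $N^{-10}$ in probability, and rescaling, (A1) holds with $R=O(\sigma^{-2}+r+\log N)$.

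### 3.2 Tangent Directions and Local Gauges

The tangent space at $L$ is $\mathcal T=\{AV_*^T+U_*B^T\}$. Its elements have entries

$$x_{ij}=z_i^Tv_j+u_i^Tz_j, \tag{3}$$

where $z$ assigns a vector $z_s\in\mathbb R^r$ to each vertex $s$. Our aim is to write every observed entry as a linear combination of observed entries, in such a way that no entry is used heavily.

The entries (3) all vanish when $z_i=G^Tu_i$ and $z_j=-Gv_j$ for a single matrix $G$. This is the gauge freedom. For a general $z$, we keep local estimates of $G$ and compare them along paths in $\mathcal G$.

One entry gives only a random rank-one sketch of the difference between two neighboring estimates. The sketch is unbiased, so its error has mean zero, and we account for that error along further paths through other vertices. Section 4 shows that such bypasses are short in total. Section 5 shows that the resulting recursion contracts.

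## 4 BYPASSING THE VERTICES OF THE MASK

### 4.1 Random Vertex Sets

**Definition 1.** A vertex set $B$ is a *backbone* if it induces a connected subgraph and every vertex of $\mathcal G$ has a neighbor in $B$. A set $A$ is *sound* if it contains a family of at most $200\log N$ backbones with the following property. For all $s,a,a'\in A$ with $s\notin\{a,a'\}$, some member of the family contains $a$ and $a'$ but not $s$.

A superset of a backbone is a backbone. In particular, a sound set is one.

**Lemma 1.** *Suppose that $\kappa p^2\ge C\log^3N$. If $A$ contains each vertex independently with probability at least $p/2$, then $A$ is sound with probability at least $1-N^{-10}$.*

**Proof.** We first show that a sample at rate at least $p/4$ is a backbone with probability at least $1-N^{-12}$. Such a sample can be coupled to contain $l=\lceil\log_2N\rceil+1$ independent layers, each sampled at rate $p'=p/(4l)$. Except with probability $Ne^{-\kappa p'}$, every vertex has a neighbor in the first layer.

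Let $B$ be the union of the layers exposed so far, and let $B'\ne B$ be one of its components. By Menger's theorem, there are $\kappa$ paths from $B'$ to $B\setminus B'$ whose interiors are disjoint and avoid $B$. On each path, take the last interior vertex that is adjacent to $B'$. Either this vertex or the next interior vertex is adjacent to $B\setminus B'$. So we may assume that each path has at most two interior vertices.

The next layer contains one of these interiors except with probability $e^{-\kappa p'^2}$. When this happens for every component, the number of components at least halves. A union bound proves the claim.

Now take $\lceil120\log N\rceil$ independent subsamples of $A$ at rate $1/2$. The claim applies to each. Each also separates a given triple as required with probability at least $1/8$. A union bound over subsamples and triples completes the proof. $\square$

### 4.2 Total Length of the Bypasses

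Fix a vertex set $\mathcal V$ and consider the subgraph it induces. A *port* is an ordered pair $(s,s')$ of adjacent vertices. We say that it belongs to $s$.

**Definition 2.** A *length system* on $\mathcal V$ consists of a pseudometric $d$ on the ports and edge lengths $w_{ss'}\ge d\big((s,s'),(s',s)\big)$.

Let $\tau(s)$ be the length of a minimum spanning tree, under $d$, of the ports of $s$. For $A\subseteq\mathcal V$, put

$$\operatorname{len}(A)=\sum_{e\subseteq A}w_e+\sum_{s\in A}\tau(s).$$

Form a network on all ports that belong to vertices of $A$. Any two ports of the same vertex are linked, with length given by $d$. When $s,s'\in A$ are adjacent, $(s,s')$ and $(s',s)$ are linked with length $w_{ss'}$. Let $d_A$ be the shortest path distance in this network.

We measure the cost of bypassing a vertex or an edge of $\mathcal V$ through $A$ as follows.

- $S_A(s)$ is the length of a minimum spanning tree, under $d_{A\setminus\{s\}}$, of the set $X_s=\{(a,s):a\in A,\ a\sim s\}$.
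- $D_A(ij)$ is the minimum of $w_{ia}+d_{A\setminus\{i,j\}}\big((a,i),(b,j)\big)+w_{bj}$ over $a,b\in A\setminus\{i,j\}$ with $a\sim i$ and $b\sim j$.

Trees are needed because degrees are unrestricted. A vertex may have very many neighbors on both sides of a narrow cut, and a tree can join them while crossing that cut only once. We use repeatedly that any subset of the nodes of a tree can be visited by a closed tour of at most twice the length of the tree.

**Lemma 2.** *There is $K=O(\log^3N)$ such that, for every length system and every sound $A\subseteq\mathcal V$,*

$$\sum_{s\in A}S_A(s)+\sum_{e\subseteq A}D_A(e)\le K\operatorname{len}(A). \tag{4}$$

**Proof.** Write $\Lambda=\operatorname{len}(A)$. Fix a backbone $B\subseteq A$. For $s\in A\setminus B$, let $X_s^B$ consist of the ports in $X_s$ that belong to $B$, and let $S^B(s)$ be its minimum spanning tree length under $d_{A\setminus\{s\}}$. We first prove

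$$\sum_{s\in A\setminus B}S^B(s)\le C\Lambda\log^2N. \tag{5}$$

The network of $B$ has a spanning tree of length at most $\Lambda$. So (5) is trivial if $\Lambda=0$. Otherwise, a tour of this tree assigns to each port of $B$ a position in $[0,2\Lambda]$, such that $d_B$ is at most the difference of positions.

For $s\in A\setminus B$, order $X_s^B$ along a tour of the corresponding ports of $s$. Join consecutive elements by the route

$$(a,s)\to(s,a)\to(s,a')\to(a',s),$$

which we call a *chord* of $s$. The chords of all these vertices have total length at most $2\Lambda$.

Let $l_0=\lceil2\log_2N\rceil$. For $0\le l\le l_0$, divide $[0,2\Lambda]$ into $2^l$ cells of length $\delta_l=2\Lambda/2^l$. Scan the chords of length at most $\delta_l$ in any order. Keep a chord unless the cells of its two ends coincide or are already joined by a path of at most $2l_0$ kept chords.

The kept chords form a graph on the cells with girth at least $2l_0+2$. This graph has at most $2\cdot2^l$ edges. Otherwise it would have a subgraph of minimum degree at least three, in which a ball of radius $l_0$ has more than $2^{l_0}$ vertices.

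Call a chord *marked* if it is kept or is longer than $\delta_l$, and let $n_l(s)$ count the marked chords of $s$. Then

$$\sum_s n_l(s)\le3\cdot2^l. \tag{6}$$

Join two elements of $X_s^B$ when their distance under $d_{A\setminus\{s\}}$ is at most $(4l_0+1)\delta_l$. We claim that this graph has at most $1+2n_l(s)$ components.

The ends of an unmarked chord of $s$ are connected by a walk of length at most $(4l_0+1)\delta_l$, made of kept chords and moves within cells. If the walk uses no chord of $s$, the two ends are joined. If it uses one, each end is joined to, or equals, an end of a marked chord of $s$. Hence a component that contains no end of a marked chord of $s$ is closed under the chords of $s$, and so is all of $X_s^B$. This proves the claim.

At $l=0$ there is one component. Building a spanning tree from the finest scale to the coarsest therefore gives

$$S^B(s)\le(4l_0+1)\Big(|X_s^B|\,\delta_{l_0}+\sum_{l=1}^{l_0}2n_l(s)\,\delta_{l-1}\Big).$$

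Summing over $s$, and using (6) and $\sum_s|X_s^B|\le N^2$, yields (5).

By soundness, any two elements of $X_s$ lie in a common set $X_s^B$, with $B$ in the family of Definition 1 and $s\notin B$. The corresponding trees together connect $X_s$. Summing (5) over the family gives $\sum_{s\in A}S_A(s)\le C\Lambda\log^3N$.

It remains to treat the edges. Fix a column $j\in A$. It has at least two neighbors in $A$, because each neighbor is omitted by some backbone. Arrange $X_j$ in a closed tour of length at most $2S_A(j)$, and let $(b,j)$ be the successor of $(i,j)$. Take a shortest path between these two ports in the network of $A\setminus\{j\}$, and retain the part that starts at its last port belonging to $i$. This shows

$$D_A(ij)\le d_{A\setminus\{j\}}\big((i,j),(b,j)\big)+w_{bj}.$$

Summing gives $\sum_{e\subseteq A}D_A(e)\le2\sum_{j\in A}S_A(j)+\Lambda$. $\square$

The next lemma transfers (4) to the vertices and edges outside a random sample. The important point is that its factor $2K$ does not depend on the sampling rate.

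**Lemma 3.** *Let $A$ contain each vertex of $\mathcal V$ independently with probability $p\ge1/N$, and suppose that $A$ is sound with probability at least $1-N^{-5}$. Put*

$$\Phi=\sum_{e\subseteq\mathcal V}w_e+\frac1p\sum_{s\in\mathcal V}\tau(s). \tag{7}$$

*Then*

$$\mathbb E\Big[\mathbf 1_{A\ \mathrm{sound}}\Big(\sum_{e\subseteq\mathcal V\setminus A}D_A(e)+\frac1p\sum_{s\in\mathcal V\setminus A}S_A(s)\Big)\Big]\le2K\Phi. \tag{8}$$

**Proof.** Let $S^\circ$ and $D^\circ$ be $S_A$ and $D_A$ with infinite values replaced by zero. All terms in (8) are finite when $A$ is sound. The variable $S^\circ(s)$ does not depend on whether $s\in A$, and $D^\circ(e)$ does not depend on whether the ends of $e$ are in $A$. Hence the left side of (8) is at most

$$p^{-2}\,\mathbb E\Big[\sum_{e\subseteq A}D^\circ(e)+\sum_{s\in A}S^\circ(s)\Big].$$

For sound $A$, the bracket is at most $K\operatorname{len}(A)$, and $\mathbb E\operatorname{len}(A)=p^2\Phi$. For any $A$, finite distances are at most $\Phi$, so the bracket is at most $2N^2\Phi$. Unsound sets thus contribute at most $2N^{-3}\Phi\le p^2\Phi$ to its expectation. $\square$

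## 5 EXPRESSING EACH ENTRY THROUGH THE OTHERS

A *source* $y$ is either an edge of $\mathcal G$ or a pair $(s,c)$ with $s$ a vertex and $1\le c\le r$. The value $x_y$ of an edge is given by (3). The value of $(s,c)$ is $N^{-10}$ times the $c$th coordinate of $z_s$; these sources only carry a negligible remainder. Let $V(y)$ be the set of the one or two vertices of $y$. There are at most $N^2$ sources.

**Proposition 1.**  *Assume (A1) and (A2), with $0<\eta\le1/4$ and $\kappa\ge CR^8\eta^{-4}\log^{17}N$. With probability at least $1-N^{-18}$, there are real numbers $c_{e,y}$ such that*

$$x_e=\sum_yc_{e,y}x_y\quad\text{for all }e\in\Omega\text{ and all }z,\qquad\quad \sum_{e\in\Omega}c_{e,y}^2\le\eta^2\quad\text{for all }y. \tag{9}$$

The proof occupies this section. Set

$$q=40\log N,\qquad J=\lceil22\log_2N\rceil+1,\qquad p=\frac{c_0\eta^2}{R^4\log^7N},\qquad\theta=qJp,$$

where $c_0$ is a small absolute constant. Then $\theta\le1$, $Jp\le1/8$, $p\ge1/N$, and Lemma 1 applies. Until the last step, we fix weights $\ell_y\ge0$ with $\sum_y\ell_y=1$, independent of the factors.

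### 5.1 Expressions

Write $\omega_s$ for the random vector $u_i$ or $v_j$ at vertex $s$. Every bounded function of $\omega=(\omega_s)$ has a Hoeffding decomposition $c=\sum_Ic_I$ over vertex sets $I$. The component $c_I$ depends only on $(\omega_s)_{s\in I}$ and has mean zero in each of these variables. Let $|c|_{\sup}=\sup_\omega\|c(\omega)\|$.

An *expression* is a formal sum $F=\sum_yc_y(\omega)x_y$ whose coefficients are bounded and scalar, vector or matrix valued. It *represents* a quantity if it equals that quantity for all $z$ and $\omega$. It is *supported on* $P$ if $c_{y,I}\ne0$ implies $I\cup V(y)\subseteq P$. For a vertex set $O$, define a seminorm by

$$[F]_O^2=\sum_y\sum_I\ell_y\,\theta^{|(I\cup V(y))\setminus O|}\,|c_{y,I}|_{\sup}^2. \tag{10}$$

The discount $\theta$ anticipates an average over random vertex samples. The seminorm increases with $O$, and it does not change when a vertex outside the support is added to $O$.

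Let $\mathcal L$ be a linear map that depends only on $\omega_s$ and has norm at most $b$. We need two rules.

**(R1)** If $s\in O$, then $[\mathcal LF]_O^2\le10b^2[F]_O^2$.

Indeed, for $s\notin I$, the function $\mathcal L(c_{y,I}+c_{y,I\cup\{s\}})$ splits into its mean in $\omega_s$ and the remainder. These are the new components at $I$ and $I\cup\{s\}$, and they have equal weights in (10). Their sizes are at most $b$ and $2b$ times $|c_{y,I}|_{\sup}+|c_{y,I\cup\{s\}}|_{\sup}$.

**(R2)** If $\mathbb E\mathcal L=0$, and $s$ lies neither in $O$ nor in the support of $F$, then $[\mathcal LF]_O^2\le\theta b^2[F]_O^2$.

In this case each component simply moves from $I$ to $I\cup\{s\}$.

### 5.2 One Round of Correction

Suppose that each port $\pi$ of a vertex set $\mathcal V$ carries an $r\times r$ matrix $G(\pi)$, which is linear in $z$ and may depend on $\omega$. For an edge $ij$, define two *defects* and a *jump*:

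$$\alpha(i,j)=z_i-G(i,j)^Tu_i,\qquad \alpha(j,i)=z_j+G(j,i)v_j,\qquad E_{ij}=G(i,j)-G(j,i).$$

Substitution in (3) gives

$$x_{ij}=\alpha(i,j)^Tv_j+u_i^T\alpha(j,i)+u_i^TE_{ij}v_j. \tag{11}$$

**Definition 3.** Let $P$ be the complement of $\mathcal V$. A *state* on $\mathcal V$ consists of such matrices $G(\pi)$, a pseudometric $d$ on the ports, and numbers $g(\pi)\ge0$. The quantities $d$ and $g$ do not depend on $\omega$ or $z$, and we require the following.

1. Every difference $G(\pi)-G(\pi')$ is represented by an expression $F$ supported on $P$, with $[F]_\emptyset^2\le d(\pi,\pi')$.
2. If $\pi$ belongs to $s$, then $\alpha(\pi)$ is represented by an expression $F$ supported on $P\cup\{s\}$, with $[F]_{\{s\}}^2\le g(\pi)$.

A state defines a length system through

$$w_{ij}=\ell_{ij}+d\big((i,j),(j,i)\big)+g(i,j)+g(j,i). \tag{12}$$

**Lemma 4.** *Let $\beta=C_1R^4\theta$, where $C_1$ is a suitable absolute constant. Given a state on $\mathcal V$ and a sound set $A\subseteq\mathcal V$, there is a state on $\mathcal V\setminus A$ with*

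$$w'_e=\ell_e+\beta D_A(e),\qquad \tau'(s)\le2\beta S_A(s). \tag{13}$$

**Proof.** Put

$$\tilde\omega_s=(\mathbb E\,\omega_s\omega_s^T)^{-1}\omega_s,\qquad \xi_s=I-\tilde\omega_s\omega_s^T,$$

and write $\tilde u_i,\tilde v_j$ accordingly. Then $\|\tilde\omega_s\|\le R$, $\|\xi_s\|\le2R$ and $\mathbb E\xi_s=0$. Correct the matrices at ports belonging to $A$ by

$$\begin{aligned}\hat G(\pi)&=G(\pi)+\tilde u_i\alpha(\pi)^T=\xi_iG(\pi)+\tilde u_iz_i^T&&\text{if }\pi\text{ belongs to row }i,\\ \hat G(\pi)&=G(\pi)-\alpha(\pi)\tilde v_j^T=G(\pi)\xi_j^T-z_j\tilde v_j^T&&\text{if }\pi\text{ belongs to column }j.\end{aligned}$$

*Single links.* For two ports of the same vertex, $\hat G(\pi)-\hat G(\pi')$ equals $\xi_i(G(\pi)-G(\pi'))$ or $(G(\pi)-G(\pi'))\xi_j^T$. By (R2), it has an expression with $[\,\cdot\,]_\emptyset^2\le4R^2\theta\,d(\pi,\pi')$.

For an edge $ij$ inside $A$, identity (11) gives

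$$\begin{aligned}\hat G(i,j)-\hat G(j,i)={}&x_{ij}\tilde u_i\tilde v_j^T+\tilde u_i\big(\xi_j\alpha(i,j)\big)^T+\big(\xi_i\alpha(j,i)\big)\tilde v_j^T\\&+\xi_iE_{ij}+E_{ij}\xi_j^T-\xi_iE_{ij}\xi_j^T.\end{aligned} \tag{14}$$

The first term has the single source $ij$, and its squared seminorm is at most $CR^4\theta^2\ell_{ij}$. For the second, apply (R2) to $\xi_j$ and then (R1) to $\tilde u_i$, both with $O=\{i\}$. This gives the bound $CR^4\theta\,g(i,j)$. The third term is symmetric, and the last three are covered by (R2). Hence (14) has an expression with $[\,\cdot\,]_\emptyset^2\le CR^4\theta\,w_{ij}$.

For either kind of link, and for every nonzero component $(y,I)$ of its expression, the set $(I\cup V(y))\cap A$ is nonempty and consists of vertices of that link.

*Paths.* Every link is at least as long as the $d$-distance between its ends. So a detour between two ports of the same vertex can be replaced by the direct link. Any two ports of $A$ are therefore joined by a shortest path on which each vertex meets at most three links.

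Add the expressions along such a path. By the preceding observation, each index $(y,I)$ occurs in at most three summands. The squared seminorm of the sum is thus at most three times the sum of the squared seminorms. Consequently, $\hat G(\pi)-\hat G(\pi')$ has an expression $F$ supported on $P\cup A$ with

$$[F]_\emptyset^2\le\beta\,d_A(\pi,\pi'). \tag{15}$$

*The new state.* For each edge $ij$ of $\mathcal V\setminus A$, choose $a,b$ attaining $D_A(ij)$. Set $\varphi(i,j)=(a,i)$ and $\varphi(j,i)=(b,j)$, and define

$$G'(\pi)=\hat G(\varphi\pi),\quad d'(\pi,\pi')=\beta d_A(\varphi\pi,\varphi\pi'),\quad g'(i,j)=\beta w_{ia},\quad g'(j,i)=\beta w_{bj}.$$

The first requirement of Definition 3 is (15). For the second, apply (11) to the edges $ia$ and $bj$. This gives

$$\begin{aligned}\alpha'(i,j)&=x_{ia}\tilde v_a+\xi_a\big(\alpha(i,a)+E_{ia}^Tu_i\big),\\ \alpha'(j,i)&=x_{bj}\tilde u_b+\xi_b\big(\alpha(j,b)+E_{bj}v_j\big).\end{aligned}$$

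The first line is supported on $P\cup\{a,i\}$. By (R1) and (R2), it satisfies $[\,\cdot\,]_{\{i\}}^2\le CR^2\theta\,w_{ia}\le g'(i,j)$. The second line is symmetric.

The formula for $w'$ follows from (12). Finally, $\varphi$ maps the ports of $s$ into $X_s$, so $\tau'(s)\le2\beta S_A(s)$. $\square$

### 5.3 Iterating and Averaging

**Proof of Proposition 1.** Start on the whole vertex set $\mathcal V_0$ with $G=0$, $d=0$ and $g=N^{20}$. This is a state, because each defect is a vector $z_s$ and is represented by the sources $(s,c)$. Its potential (7) satisfies $\Phi_0\le N^{22}$.

*Iteration.* For $h=1,\dots,J$, sample $A_h$ from $\mathcal V_{h-1}$ at rate $p$, independently of the factors. Put $\mathcal V_h=\mathcal V_{h-1}\setminus A_h$ and update the state by Lemma 4.

We declare failure at round $h$ if $A_h$ is not sound, or if its conditional probability of not being sound, given the earlier rounds, exceeds $N^{-5}$. From a failure onward we keep drawing the samples, but set the potential to zero. Unconditionally, $A_h$ is an independent sample of all vertices at rate $(1-p)^{h-1}p\ge p/2$. By Lemma 1 and Markov's inequality, the total probability of failure is at most $2JN^{-5}\le1/4$.

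Let $\mathbb E_A$ denote expectation over the samples. For small $c_0$ we have $\beta K\le1/8$. Then (8) and (13) give

$$\mathbb E_A\Phi_h\le1+4\beta K\,\mathbb E_A\Phi_{h-1}\le1+\tfrac12\mathbb E_A\Phi_{h-1}.$$

Hence $\mathbb E_A\Phi_{J-1}\le3$.

Let $\mathcal E_e$ be the event that there is no failure and both ends of $e$ lie in $\mathcal V_J$. Its probability is at least $3/4-2Jp\ge1/2$. On this event, (11) and (R1) give an expression $F_e$ representing $x_e$. It is supported on $A_1\cup\dots\cup A_J\cup V(e)$, and

$$[F_e]_{V(e)}^2\le C\beta D_{A_J}(e).$$

Set $F_e=0$ outside $\mathcal E_e$. One more use of (8) yields

$$\mathbb E_A\sum_e[F_e]_{V(e)}^2\le C\beta K. \tag{16}$$

*Averaging.* The expression $\bar F_e=\mathbb E_A[F_e\mid\mathcal E_e]$ also represents $x_e$. Denote the coefficients of $F_e$ and $\bar F_e$ by $c_{e,y}$ and $\bar c_{e,y}$.

Fix $(e,y,I)$, and let $Q=(I\cup V(y))\setminus V(e)$. The component $c_{e,y,I}$ vanishes unless every vertex of $Q$ has been sampled. That event has probability at most $(Jp)^{|Q|}$. By the Cauchy–Schwarz inequality,

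$$|\bar c_{e,y,I}|_{\sup}^2\le4(Jp)^{|Q|}\,\mathbb E_A|c_{e,y,I}|_{\sup}^2. \tag{17}$$

We now use Rio's inequality [20]. It states that, for $q\ge2$ and real random variables with $\mathbb E[Y\mid X]=0$,

$$\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2.$$

Applying it in one variable $\omega_s$ after another gives $\|c\|_{L^q}^2\le\sum_Iq^{|I|}|c_I|_{\sup}^2$ for every bounded scalar function $c$. Since $|I|\le|Q|+2$ and $\theta=qJp$, (16) and (17) imply

$$\sum_y\ell_y\sum_e\|\bar c_{e,y}\|_{L^q}^2\le Cq^2\beta K\le CpR^4\log^7N\le\frac{\eta^2}{6}, \tag{18}$$

again for small $c_0$.

*Removing the weights.* The families of expressions that represent $(x_e)_{e\in\Omega}$ form a convex set. On this set, each function $\psi_y=\sum_e\|c_{e,y}\|_{L^q}^2$ is convex. By (18), for every probability vector $\ell$, some family has $\sum_y\ell_y\psi_y\le\eta^2/6$. The separating hyperplane theorem then gives a single family with $\psi_y\le\eta^2/3$ for all $y$.

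For this family, $\|\sum_ec_{e,y}^2\|_{L^{q/2}}\le\eta^2/3$. By Markov's inequality, the bound in (9) fails for a given $y$ with probability at most $3^{-q/2}\le N^{-20}$. A union bound over the sources finishes the proof. $\square$

## 6 RECOVERY AND CONVERGENCE ANALYSIS

### 6.1 The Sampling Theorem

**Theorem 1.** *Assume (A1) and (A2), with $0<\delta\le1/2$ and $\kappa\ge CR^8\delta^{-4}\log^{19}N$. Let $(\chi_e)_{e\in\Omega}$ be independent random variables in $[-1,1]$, independent of the factors. With probability at least $1-N^{-11}$, every $\Delta\in\mathcal T$ satisfies*

$$\Big|\sum_{e\in\Omega}(\chi_e-\mathbb E\chi_e)\,|\Delta_e|\Big|\le\delta\,\|W\odot\Delta\|_1,\qquad \|\Delta\|_\infty\le\delta\,\|W\odot\Delta\|_1. \tag{19}$$

The second inequality includes the unobserved entries.

**Proof.** By the matrix Chernoff bound [21], except with probability $2re^{-\kappa/(8R)}$,

$$U_*^TU_*\succeq\frac{m}{2R}I\succeq I,\qquad V_*^TV_*\succeq\frac{n}{2R}I\succeq I. \tag{20}$$

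Let $\Delta\in\mathcal T$, $t=\|\Delta\|_\infty$ and $w=\|W\odot\Delta\|_1$. With $^+$ denoting the pseudoinverse, we have $\Delta=AV_*^T+U_*B^T$ for

$$A=\Delta(V_*^+)^T,\qquad B^T=U_*^+\Delta(I-V_*V_*^+). \tag{21}$$

By (20), $\|A\|_F^2+\|B\|_F^2\le\|\Delta\|_F^2$. For the corresponding $z$, the vertex sources have total absolute value at most $N^{-8}t$.

Take $\eta=c\,\delta/\sqrt{\log N}$ with $c$ small. Adding an edge preserves $\kappa$-connectivity. So we can apply Proposition 1 to $\Omega$ and to every mask $\Omega\cup\{ij\}$, with total failure probability at most $N^{-16}$.

Every coefficient in (9) is at most $\eta$ in absolute value. Hence $|\Delta_{ij}|\le\eta(w+2t)$ for all $i,j$, which gives $t\le2\eta w$. This proves the second inequality. It also shows that $\sum_y|x_y|\le2w$ for the mask $\Omega$.

Now condition on the factors, and let $\varepsilon_e$ be independent uniform signs. The suprema below run over $\Delta\in\mathcal T$ with $w\le1$. By (9),

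$$\sup\Big|\sum_e\varepsilon_e\Delta_e\Big|\le2\max_y\Big|\sum_e\varepsilon_ec_{e,y}\Big|.$$

By Khintchine's inequality, the $L^q$-norm of the right side is at most $2N^{2/q}\sqrt q\,\eta$.

The contraction principle [22, Theorem 4.12] states that applying 1-Lipschitz functions vanishing at zero to the coordinates $\Delta_e$ at most doubles the $L^q$-norm of such a supremum. We symmetrize, and then apply it to the functions $a\mapsto\chi_e|a|$. This gives

$$\Big\|\sup\Big|\sum_e(\chi_e-\mathbb E\chi_e)|\Delta_e|\Big|\,\Big\|_{L^q}\le8N^{2/q}\sqrt q\,\eta\le\delta/3.$$

Markov's inequality proves the first inequality in (19). $\square$

### 6.2 Sharp Local Optimality

Put $\varrho=\gamma/(8RN^2)$.

**Theorem 2.** *Assume (A1)–(A3) and (2). With probability at least $1-N^{-10}$, the following holds for all values of the outliers. Every $X$ of rank at most $r$ with $\|X-L\|_\infty\le\varrho$ satisfies*

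$$f(X)-f(L)\ \ge\ \frac\gamma3\,\|W\odot(X-L)\|_1\ \ge\ \gamma\,\|X-L\|_\infty. \tag{22}$$

**Proof.** Let $\chi_e=1$ on clean entries and $\chi_e=-1$ on corrupted ones, so that $\mathbb E\chi_e\ge\gamma$. We work on the event where (20) holds and (19) holds with $\delta=\gamma/4$.

Write $\Delta=X-L$, $t=\|\Delta\|_\infty$ and $w=\|W\odot\Delta\|_1$. By (20), $\sigma_r(L)\ge\sqrt{mn}/(2R)$. Since $\|\Delta\|_F\le t\sqrt{mn}$, we also have $\sigma_r(X)\ge\sqrt{mn}/(4R)$.

For a matrix $Y$, let $\Pi_Y(Z)=P_1ZP_2$, where $P_1$ and $P_2$ project onto the orthogonal complements of the column and row spaces of $Y$. From $X=XX^+X$ and $L=LL^+L$ we obtain $\Pi_L(X)=\Pi_L(\Delta X^+\Delta)$ and $\Pi_X(L)=\Pi_X(\Delta L^+\Delta)$. Therefore

$$\|\Pi_L(X)\|_1,\ \|\Pi_X(L)\|_1\ \le\ 4Rmn\,t^2\ \le\ RN^2t^2\ \le\ \gamma t/8. \tag{23}$$

Put $b=\|\Pi_L(X)\|_1$ and $\Delta'=\Delta-\Pi_L(X)\in\mathcal T$. The second inequality in (19) gives $t\le(w+b)/4+b$. As $b\le t/8$, it follows that $t\le w/3$.

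A clean entry contributes $|\Delta_e|$ to $f(X)-f(L)$, and a corrupted entry contributes at least $-|\Delta_e|$. The first inequality in (19) then gives

$$f(X)-f(L)\ge\sum_e\chi_e|\Delta'_e|-b\ge\frac\gamma2(w-b)-b\ge\frac\gamma3w,$$

where we used $b\le\gamma w/24$. $\square$

### 6.3 Convergence of RMF-MM

The regularized objective of [3] is

$$H(U,V)=f(UV^T)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).$$

Write $X_k=U_kV_k^T$. RMF-MM adds to $(U_k,V_k)$ the minimizer $(\Delta U_k,\Delta V_k)$ of the convex surrogate

$$\begin{aligned}\mathcal F_k(\Delta U,\Delta V)={}&f(X_k+\Delta UV_k^T+U_k\Delta V^T)+\frac\lambda2\big(\|U_k+\Delta U\|_F^2+\|V_k+\Delta V\|_F^2\big)\\&+\frac12\|\Lambda_u\Delta U\|_F^2+\frac12\|\Lambda_v\Delta V\|_F^2.\end{aligned}$$

Here $\Lambda_u,\Lambda_v$ are diagonal with entries $\sqrt{\deg(s)}+\epsilon$. We take $0<\epsilon\le1$ and assume that each surrogate is minimized exactly.

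We use three facts from [3].

1. $\mathcal F_k$ majorizes $H(U_k+\Delta U,V_k+\Delta V)$, with equality at zero.
2. Each step decreases $H$ by at least $\frac12\|\Lambda_u\Delta U_k\|_F^2+\frac12\|\Lambda_v\Delta V_k\|_F^2$.
3. For $\lambda>0$, the iterates are bounded and their limit points are stationary.

The first two also hold for $\lambda=0$, by the same majorization and strong convexity.

**Theorem 3.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-N^{-10}$. Let $0\le\lambda\le\gamma/(2\sqrt rN)$, and start RMF-MM at any point with $U_0^TU_0=V_0^TV_0$ and $\|X_0-L\|_\infty\le N^{-6}$. Then:*

*(a) $X_k\to L$.*

*(b) If $\lambda=0$, then $\|X_{k+1}-L\|_\infty\le N^4\|X_k-L\|_\infty^2$ for all $k$.*

**Proof.** We work on the event used for Theorem 2. Let $\Psi(X)=f(X)+\lambda\|X\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Then $H(U,V)\ge\Psi(UV^T)$, with equality at the starting point. For $X$ as in Theorem 2, we have $\|X-L\|_*\le\sqrt rN\|X-L\|_\infty$, so

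$$\Psi(X)-\Psi(L)\ge\frac\gamma2\|X-L\|_\infty. \tag{24}$$

Moreover, $H(U_0,V_0)-\Psi(L)\le N^{-4}<\gamma\varrho/2$, because (2) and $\kappa\le N$ give $16R\gamma^{-2}<N$.

The surrogate is convex and majorizes $H$ globally. Hence $H\le H(U_0,V_0)$ along the entire polygonal path through the iterates. By (24), the product $UV^T$ never reaches distance $\varrho$ from $L$ on this path. Thus $t_k:=\|X_k-L\|_\infty<\varrho$ for all $k$.

Suppose first that $\lambda>0$. Let $(U,V)$ be a limit point, and let $X=UV^T$ have the compact SVD $Q_1\Sigma'Q_2^T$. Stationarity gives $Z\in\partial f(X)$ with $ZV=-\lambda U$ and $Z^TU=-\lambda V$. These equations imply $U^TU=V^TV$, and hence $ZQ_2=-\lambda Q_1$ and $Z^TQ_1=-\lambda Q_2$.

Therefore $Y=Z+\lambda Q_1Q_2^T$ is a subgradient of $\Psi$ at $X$, and $Y=\Pi_X(Z)$. Since $\|Z\|_\infty\le1$, (23) gives

$$\Psi(X)-\Psi(L)\le\langle Y,X-L\rangle=-\langle Z,\Pi_X(L)\rangle\le\frac\gamma8\|X-L\|_\infty.$$

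Together with (24), this forces $X=L$. So (a) holds for $\lambda>0$.

Now let $\lambda=0$. Initially, $\sigma_r(U_0)^2=\sigma_r(V_0)^2=\sigma_r(X_0)\ge\kappa/(4R)\ge4$. Suppose inductively that $\sigma_r(U_k),\sigma_r(V_k)\ge1$.

Apply formula (21) with $(U_k,V_k,L-X_k)$ in place of $(U_*,V_*,\Delta)$. It gives a trial increment with squared norm at most $mn\,t_k^2$, whose linearized product is $L-\Pi_{X_k}(L)$. The entries of $\Lambda_u^2,\Lambda_v^2$ are at most $4N$. Comparing with this increment, and using (22) and (23), we obtain

$$\gamma t_{k+1}\le f(X_{k+1})-f(L)\le RN^2t_k^2+2N\,mn\,t_k^2\le N^3t_k^2.$$

This is (b) at step $k$. It also keeps $t_k\le N^{-6-2k}$ throughout the induction.

By sufficient decrease, the squared length of step $k$ is at most $2(f(X_k)-f(L))\le N^2t_k$. The step lengths therefore sum to at most $2N^{-2}<1$. This preserves the lower bound on the singular values and completes the induction. $\square$

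## 7 NECESSITY OF THE ASSUMPTIONS

The following examples show that only the exponents in (2), and not the form of the result, can be improved. The first three use Gaussian factors.

*Dependence on $\log N$.* A fully observed $\kappa\times n$ matrix with $n\ge\kappa$ has a $\kappa$-connected mask. Suppose that entries are corrupted with probability $\rho>0$ and that $\kappa\le\log n/(2\log(1/\rho))$. With probability tending to one, some column is entirely corrupted. If its outliers are twice the true values, enlarging that column slightly lowers $f$.

*Dependence on the rank.* For $r\ge2$, join two large fully observed diagonal blocks by a matching of $r^2-1$ entries. This mask is $(r^2-1)$-connected. Infinitesimal gauge changes of one block form an $r^2$-dimensional space of tangent vectors that vanish on both blocks. A nonzero one also vanishes on the matching, so sharpness fails even without outliers. See [12] for related examples.

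*The outlier rate.* Suppose that entries are replaced by twice their values with a fixed probability above $1/2$. On a sufficiently connected mask, Theorem 1 with $\Delta=L$ shows that $f((1+\epsilon)L)<f(L)$ for small $\epsilon>0$.

*Randomness of the factors.* Join the two blocks by a matching of any size $\kappa$, from rows of the first block to columns of the second. Choose the factors so that one matched entry exceeds the sum of all the others in absolute value. This is compatible with both genericity and incoherence. A gauge change of the first block multiplies the matched entries by $1+\epsilon$ and fixes all other observed entries. Hence doubling that one entry destroys local optimality, however large $\kappa$ is.

## 8 CONCLUSION

For independent well-conditioned factor rows and randomly located outliers at any rate below $1/2$, we have shown that $L_1$ matrix factorization is locally exact on every mask satisfying (2). RMF-MM recovers the true matrix from a sufficiently close balanced start. For fixed rank and Gaussian or smoothed factors, polylogarithmic connectivity suffices, and logarithmic connectivity is necessary in general.

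The exponents in (2) are far too large to say anything about data sets of the size used in [3], and we give no guarantee from a distant initialization. It remains open whether connectivity $O(r^2+\log N)$ suffices for Gaussian factors, and whether the radius in Theorem 2 can be made independent of $N$.
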